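# Near-Optimal Routing of Gravity Traffic in Subquadratic Time on Sparse Networks with Comparable Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimum delay routing between all pairs of nodes of a packet-switched network is a convex multicommodity flow problem.

On a network with $n$ nodes and $m$ channels, one iteration of the classical methods needs shortest routes from every node, about $mn$ operations. The bounds of the published approximation schemes are at least as large, even for uniform traffic and equal capacities.

This paper presents a randomized method whose total cost is $m^{3/2}U^{1/2}$ arithmetic operations, times a polynomial in $1/\epsilon$ and $\log(mU)$. Here $U$ is the ratio of the largest capacity to the smallest. The network may be any strongly connected directed graph. The traffic must be within a constant factor of a given gravity matrix, uniform traffic being one example. If $1+\epsilon$ times the traffic can be carried with finite delay, the method returns an implicitly described routing policy whose delay is at most $1+\epsilon$ times the minimum for that increased traffic. Maximum throughput is approximated within $1+\epsilon$ at the same cost.

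## I. INTRODUCTION

The design of a computer network calls for a routing computation on every candidate topology. Cantor and Gerla [1] developed the extremal flows (EF) method for this purpose, and argued that it costs about as much as the heuristics then in use. Like the flow deviation method [2], it repeatedly assigns all traffic to shortest routes. They identified the cost of this assignment, at least quadratic in the number of nodes, as the obstacle to treating large networks.

The obstacle is not explained by the size of the data. In their ARPA example, all capacities are equal and all pairs of nodes exchange the same traffic. Both the input and the vector of channel flows then consist of $O(m)$ numbers. The corresponding throughput problem is the uniform multicommodity flow problem of Leighton and Rao [3].

Later approximation schemes have not removed the obstacle. Apart from factors depending on $\epsilon$ and subpolynomial factors, their costs for $k$ commodities are at best $m^2$ [4], [5], $(m+k)n$ [6], and $mk$ [7], [8]; see [9] for a recent comparison. All-pairs traffic has $n$ commodities even when grouped by source. Faster methods for undirected networks lose a large constant factor [10].

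We show that, for gravity traffic and comparable capacities, the whole optimization can be done to any fixed accuracy in about $m^{3/2}$ operations. On a sparse network this is asymptotically less than the cost of one EF iteration. To our knowledge, no published $(1+\epsilon)$-approximation is subquadratic on general sparse networks, even for uniform traffic and equal capacities.

The method rests on a balance between two effects. Let capacities be 1, let $\gamma$ be the total traffic, and ignore logarithms. If the traffic is loaded in $N$ equal increments, then $N\approx m/\gamma$ suffices to steer it around bottlenecks. If each increment is estimated from $b$ random sources and $b$ random destinations together, the variance falls as $1/b^2$, so that $b\approx\sqrt{\gamma/N}$ suffices. The number of single-source computations is $Nb\approx\sqrt m$. When $\gamma<\sqrt m$, one can simply take $N\approx\gamma$ and $b=1$.

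Several ingredients are borrowed. The estimator is an instance of Hoeffding's decomposition [11], and forward and backward searches were combined for betweenness estimation in [12]. The random routes are those of logit assignment [13], [14]. Progress arguments based on counting paths appear in [15], [16], exponential penalties in [4], and special penalties for overloaded arcs in [17]. Leftover traffic is sent through a random intermediate node, as in [18].

## II. THE ROUTING PROBLEM

For a vector $f$ of channel flows, the average delay is [1]

$$T(f)=\frac{Q(f)}{\gamma},\qquad Q(f)=\sum_e\frac{f_e}{C_e-f_e},\qquad \gamma=\sum_{s\ne t}r_{st}. \tag{1}$$

**Given:** a strongly connected directed network with $n$ nodes and $m$ arcs, capacities scaled so that $1\le C_e\le U$, and a requirement matrix $R=[r_{st}]\neq0$ with $r_{ss}=0$.

**Minimize:** $T(f)$.

**Constraints:** 1) $f$ is a multicommodity flow satisfying $R$. 2) $f<C$.

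We write $T^*(R)$ for the minimum, which is infinite if there is no feasible flow.

Throughout, we assume that we are given a probability vector $\pi$ on the nodes and numbers $\sigma>0$, $\rho\ge1$ such that

$$\sigma\pi_s\pi_t\le r_{st}\le\rho\sigma\pi_s\pi_t\qquad(s\ne t). \tag{2}$$

The case $\rho=1$ is *gravity traffic*. Let $V$ be the set of nodes with $\pi_v>0$; the other nodes only relay packets. Reading an entry of $R$, drawing a random number, and performing a real arithmetic operation (including exp and log) each count as one operation.

Fix $0<\epsilon\le1/2$ and a sufficiently large absolute constant $c$. We use the parameters

$$\Gamma=\frac{mU\rho}{\epsilon},\qquad \Lambda=\frac8\epsilon\ln(8m),\qquad \tau=\frac{\epsilon^2}{200\rho\Lambda},\qquad L=2mU\Big(1+\frac{2\Lambda}{\epsilon}\Big),$$

$$J=\lceil\log_2(\rho mU)\rceil+1,\qquad \delta=\frac{\tau}{20J},\qquad \kappa=c\ln\Gamma,\qquad \beta=\frac{\kappa}{\delta^2}.$$

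The notation $\tilde O$ hides a polynomial in $\rho$, $1/\epsilon$ and $\log(mU)$. Thus $L=\tilde O(mU)$, while $\Lambda,J,\kappa,\beta,1/\tau,1/\delta$ are all $\tilde O(1)$. *With high probability* means with probability at least $1-\Gamma^{-c'}$, where $c'$ can be made as large as desired by increasing $c$. All union bounds below involve polynomially many events in $\Gamma$.

## III. THE ROUTING POLICIES

### A. Partial Policies

A *partial policy* specifies, for each pair $(s,t)$, a random trial which produces a route from $s$ to $t$ with probability $y_{st}$ and otherwise fails. Routes may contain loops. The flow of the policy counts successful trials only. The *deficit* of $v\in V$ is

$$\Delta_v=\sum_{t\ne v}\pi_t\big[(1-y_{vt})+(1-y_{tv})\big].$$

The *completion* of the policy is defined as follows. If the trial for $(s,t)$ fails, draw a node $w$ from $\pi$ and make trials for $(s,w)$ and $(w,t)$. Repeat with a new $w$ until both succeed, and join the two routes. A trial for $(v,v)$ always returns the empty route.

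**Fact 1:** If a partial policy has flow $g$ and all deficits at most $\Delta\le1/4$, then its completion satisfies $R$, and its flow $f$ obeys $g\le f\le(1+4\rho\Delta)g$.

**Proof:** An attempt succeeds with probability $\sum_w\pi_wy_{sw}y_{wt}\ge1-2\Delta\ge1/2$. Hence $w$ is finally used with probability at most $2\pi_wy_{sw}y_{wt}$. By (2), the additional traffic having $(s,w)$ as its first leg is at most

$$\sum_t r_{st}(1-y_{st})\,2\pi_wy_{sw}\le2\rho\sigma\pi_s\Delta\,\pi_wy_{sw}\le2\rho\Delta\,r_{sw}y_{sw}.$$

The same bound holds for second legs. The additional traffic has the same route distribution as the traffic $r_{sw}y_{sw}$ already carried. Q.E.D.

### B. Smoothed Shortest Routes

Let lengths $\ell_e\ge1$ be given, with distances $d_\ell(s,t)$. Give arc $e$ the weight $w_e=\exp(-\beta\ell_e)$, and give a walk the product of the weights of its arcs. Let $W_{uv}$ be the total weight of the arcs from $u$ to $v$. Every row and column sum of $W$ is at most

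$$\theta=m\exp(-\beta)\le\Gamma^{1-c}.$$

The entry $Z_{st}$ of $Z=\sum_{k\ge0}W^k$ is the total weight of the walks from $s$ to $t$.

The *smoothed route* from $s$ to $t$ is a walk drawn with probability proportional to its weight. The *smoothed flow* of a set of pairs sends their requirements on these routes.

We also need to discard walks that meet a set $H$ of arcs. Let $Z^H$ be defined like $Z$, with $H$ deleted. The probability of being discarded, and the expected use of $e=(u,v)\notin H$ when discarded walks count as zero, are

$$q_{st}=1-\frac{Z^H_{st}}{Z_{st}},\qquad z^e_{st}=\frac{Z^H_{su}\,w_e\,Z^H_{vt}}{Z_{st}}. \tag{3}$$

For $e\in H$ we have $z^e_{st}=0$.

**Fact 2:**

1) $Z_{su}Z_{ut}\le2Z_{st}$ for all $s,u,t$. Consequently $z^e_{st}\le2$.

2) For $s\ne t$, we have $0\le-\ln Z_{st}\le\beta d_\ell(s,t)$, and the expected length of the smoothed route is at most $d_\ell(s,t)/(1-\delta)$.

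3) If no length decreases and every length in $H$ increases by at least $\delta^2$, then $-\ln Z_{st}$ increases by at least $q_{st}/2$.

**Proof:** 1) Let $F$ be the weight of the walks from $s$ that visit $u$ only at their end. Then $Z_{su}=FZ_{uu}$, $FZ_{ut}\le Z_{st}$, and $Z_{uu}\le1/(1-\theta)\le2$. For the consequence, use $w_eZ_{vt}\le Z_{ut}$.

2) A shortest route gives $Z_{st}\ge\exp(-\beta d_\ell(s,t))$. Let $Z'$ be obtained by replacing $\beta$ with $\delta\beta$. Since $m\exp(-\delta\beta)\le1/2$ and $s\ne t$, we have $Z_{st}\le Z'_{st}\le1$. If $X$ is the length of the smoothed route, Jensen's inequality gives

$$\exp\big((1-\delta)\beta\,\mathbb EX\big)\le\mathbb E\exp\big((1-\delta)\beta X\big)=Z'_{st}/Z_{st}\le\exp\big(\beta d_\ell(s,t)\big).$$

3) Since $\beta\delta^2\ge1$, every walk meeting $H$ loses at least half its weight. Thus $Z_{st}$ is multiplied by at most $1-q_{st}/2$. Q.E.D.

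### C. Computation of the Route Weights

The next fact makes the cost of smoothing independent of the number of arcs on a route.

**Fact 3:** For any vector $y\ge0$, a vector $x$ with $(1-4n\theta)Zy\le x\le Zy$ can be computed in $O(m\log n)$ operations. The same holds for $Z^H$ and for the transposed matrices.

**Proof:** Proceed as in Dijkstra's algorithm. Start from $x=y$. Repeatedly select an unfinished node $v$ with largest $x_v$ and declare it finished. For every arc $e=(u,v)$ with $u$ unfinished, add $w_ex_v$ to $x_u$. The final vector satisfies $x\le y+Wx$, so $x\le Zy$.

Consider the moment when $u$ is selected. Let $a$ be the largest final value among $u$ and the nodes finished after it. All their current values are at most $x_u$, and each later receives at most $\theta a$. Hence $a\le x_u+\theta a$, so $a\le2x_u$. The terms of $(Wx)_u$ that were never added to $x_u$ therefore total at most $2\theta x_u$. This proves $y+Wx\le(1+2\theta)x$. Iterating,

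$$x\ge\sum_{k\ge0}(1+2\theta)^{-k-1}W^ky\ge\sum_{k\ge0}\big(1-2\theta(k+1)\big)W^ky=Zy-2\theta Z^2y.$$

By Fact 2, $Z^2\le2nZ$ entrywise. Q.E.D.

Each quantity that we compute with Fact 3 is a sum or difference of a fixed number of nonnegative terms. Each term has size $O(\rho mU)$ and is obtained with relative error $O(n\theta)$. A run computes polynomially many such quantities. For large $c$, the sum of all their absolute errors is therefore below $\delta/8$. We analyze the exact quantities and leave this margin in every test.

## IV. A DECOMPOSITION APPROACH

### A. Cross Sampling

**Fact 4:** Let $A,B\subseteq V$ satisfy $\rho\sigma\pi(A)\pi(B)\le M$, and let

$$g_e=\sum_{s\in A,\;t\in B}r_{st}z^e_{st}.$$

For any integer $b\ge1$, in $O(bm\log n)$ operations one can compute a random vector $\hat g$ such that, for every arc,

$$\mathbb E\hat g_e=g_e,\qquad \operatorname{Var}\hat g_e\le2Mg_e/b^2. \tag{4}$$

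**Proof:** We may assume that $A$ and $B$ are nonempty. Put $a_s=\pi_s/\pi(A)$ and $a'_t=\pi_t/\pi(B)$. Draw $s_1,\dots,s_b$ from $a$ and $t_1,\dots,t_b$ from $a'$, all independently. For an arc $e$, let $G(s,t)=r_{st}z^e_{st}/(a_sa'_t)$. Then $0\le G\le2M$ and $\mathbb EG=g_e$. Define

$$\hat g_e=\frac1b\sum_i\mathbb E_tG(s_i,t)+\frac1b\sum_k\mathbb E_sG(s,t_k)-\frac1{b^2}\sum_{i,k}G(s_i,t_k). \tag{5}$$

With $D=G-\mathbb E_tG-\mathbb E_sG+g_e$, we have

$$g_e-\hat g_e=b^{-2}\sum_{i,k}D(s_i,t_k).$$

The function $D$ has mean zero in either argument when the other is fixed. The $b^2$ terms are therefore centered and pairwise uncorrelated. Since $D$ is an orthogonal projection of $G$, we have $\mathbb ED^2\le\mathbb EG^2\le2Mg_e$. This proves (4).

For a fixed source $s$, coefficients $\xi_t\ge0$, and $e=(u,v)\notin H$, equation (3) gives

$$\sum_t\xi_tz^e_{st}=Z^H_{su}\,w_e\,(Z^Hy)_v,\qquad y_t=\xi_t/Z_{st}.$$

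Three applications of Fact 3 evaluate this for all arcs. The first and third terms of (5) consist of $b$ such sums each. The second is evaluated in the same way on the reversed network. Q.E.D.

### B. The Loading Pass

Fix *base lengths* $l_e\ge1$ and a nonempty set $S\subseteq V$ with $M=\rho\sigma\pi(S)\le\rho mU$. Let $\Omega(S)$ be the set of ordered pairs of distinct nodes of $V$ with at least one end in $S$. Apart from the diagonal, it is the disjoint union of the rectangles $S\times V$ and $(V\setminus S)\times S$. Its total requirement is at most $2M$. Put

$$N=\Big\lceil\min\Big\{16M,\ \frac{32\rho\beta L}{\delta M}\Big\}\Big\rceil,\qquad b=\Big\lceil\sqrt{128M/N}\,\Big\rceil. \tag{6}$$

A minimum is at most the geometric mean, so $N=\tilde O(\sqrt{mU})$. Also $MN\le M+32\rho\beta L/\delta=\tilde O(mU)$. Therefore, whatever the set $S$,

$$Nb\le N+\sqrt{128MN}=\tilde O(\sqrt{mU}). \tag{7}$$

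The pass has $N$ steps. Each arc has a *level* $k_e$ and a *counter*, both initially zero. Step $j$ uses the lengths

$$\ell^j_e=l_e+\delta(1+\delta)^{k_e}.$$

Let $x^j$ be $1/N$ times the smoothed flow of $\Omega(S)$ for these lengths, with no walks discarded. Put $u^j_e=x^j_e/C_e$. Applying Fact 4 independently to the two rectangles gives an unbiased estimate with

$$\operatorname{Var}\hat u^j_e\le\frac{2M}{b^2N}\,u^j_e\le\frac{u^j_e}{64}. \tag{8}$$

Step $j$ consists of the following operations.

1) Compute $\lceil\kappa\rceil$ independent estimates. Call an arc *hot* if their median exceeds $1/2$. Record $\ell^j$ and the set $H_j$ of hot arcs.

2) Compute one more independent estimate. For each arc that is not hot, truncate its estimate to $[-2,2]$ and add the result to its counter.

3) For each arc that is hot or whose counter is at least $\kappa$, increase the level by one and reset the counter to zero.

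By (7), the pass takes $\tilde O(m\sqrt{mU})$ operations. It defines a partial policy on $\Omega(S)$: choose $j$ uniformly, draw a smoothed route for $\ell^j$, and fail if the route meets $H_j$.

**Fact 5:** With high probability, the following hold for every arc $e$.

1) If $e$ is hot at step $j$, then $u^j_e>1/4$. Otherwise $u^j_e<1$.

2) For each level that $e$ has left, the sum of $u^j_e$ over the steps spent at that level is at least $1/4$.

3) For each level, the sum of $u^j_e$ over the steps at that level in which $e$ is not hot is at most $3\kappa$.

**Proof:** Condition on the earlier steps and omit the indices. By (8) and Chebyshev's inequality, $\Pr(\hat u\ge3/8)\le1/4$ if $u\le1/4$, and $\Pr(\hat u\le3/4)\le1/4$ if $u\ge1$. Taking the median proves 1).

Now condition also on $H_j$, and suppose that $e$ is not hot and $u<1$. The truncated estimate $Y$ satisfies

$$|\mathbb EY-u|\le\mathbb E(|\hat u-u|-1)_+\le\tfrac14\operatorname{Var}\hat u\le u/256,\qquad \mathbb EY^2\le\mathbb E\hat u^2\le2u.$$

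For $\zeta=\pm1/8$, the inequality $\exp(\zeta Y)\le1+\zeta Y+\zeta^2Y^2$ yields

$$\mathbb E\exp\big(\zeta(Y-u)-u/16\big)\le1.$$

The product of these exponentials over such steps, from any fixed starting time, is a supermartingale. By Markov's inequality and a union bound, with high probability every interval of steps satisfies

$$\Big|\sum Y-\sum u\Big|\le\tfrac12\sum u+\kappa/8,$$

where the sums omit the hot steps. Allowing for numerical errors, replace $\kappa/8$ by $\kappa/4$.

If a level ends with a hot step, 2) follows from 1). Otherwise the counter has reached $\kappa$, which gives $\sum u\ge\kappa/2$. Finally, a counter never exceeds $\kappa+2$. Hence $\sum u\le\frac52\kappa+4\le3\kappa$ at every level. Q.E.D.

Let $\bar k=\ln(1+5L)/\ln(1+\delta)=\tilde O(1)$.

**Fact 6:** Suppose that the conclusions of Fact 5 hold, that $l\cdot C\le L$, and that a flow $f^*\le C$ satisfies $R$. Then:

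1) No level exceeds $\bar k$.

2) For every $\Omega'\subseteq\Omega(S)$, the flow $g'$ that the pass assigns to $\Omega'$ satisfies

$$(1-\delta)\,l\cdot g'\le(1+\delta)\,l\cdot f^*_{\Omega'}+5\delta\,l\cdot f^*,$$

where $f^*_{\Omega'}$ is the part of $f^*$ that serves $\Omega'$.

3) The traffic of $\Omega(S)$ that the pass fails to deliver is at most $4\beta L/N$.

**Proof:** Let $k_e$ and $\bar\ell$ be the final levels and lengths. Put

$$P=\sum_eC_e\,\delta\big((1+\delta)^{k_e}-1\big).$$

Since $l_e\ge1$ and $f^*\le C$, every $\Omega'\subseteq\Omega(S)$ satisfies

$$\sum_{\Omega'}r_{st}\,d_{\bar\ell}(s,t)\le\bar\ell\cdot f^*_{\Omega'}\le(1+\delta)\,l\cdot f^*_{\Omega'}+P. \tag{9}$$

Lengths only increase during the pass. Thus Fact 2 and (9) give

$$(1-\delta)\sum_j\ell^j\cdot x^j\le(1+\delta)\,l\cdot f^*+P.$$

On the other hand, part 2) of Fact 5 gives

$$\sum_j\ell^j\cdot x^j\ge\sum_e\frac{C_e}4\sum_{k=0}^{k_e-1}\delta(1+\delta)^k=\frac P{4\delta}.$$

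As $\delta<1/100$, these inequalities imply

$$P\le\frac{4\delta(1+\delta)}{1-5\delta}\,l\cdot f^*\le5\delta\,l\cdot f^*\le5\delta L. \tag{10}$$

Since $C_e\ge1$, this proves 1). Discarding walks only reduces the flow, and $l\le\ell^j\le\bar\ell$. Hence Fact 2, (9) and (10) prove 2).

For 3), consider $\Phi=-\sum_{\Omega(S)}r_{st}\ln Z_{st}$. It starts nonnegative. By Fact 2, (9) and (10), it ends below $2\beta L$. At step $j$, every hot arc is lengthened by at least $\delta^2$. Therefore $\Phi$ increases by at least $\frac12\sum r_{st}q^j_{st}$, where $q^j$ is given by (3) for $\ell^j$ and $H_j$. The undelivered traffic is

$$\frac1N\sum_j\sum_{\Omega(S)}r_{st}q^j_{st}\le\frac{4\beta L}N.$$

Q.E.D.

### C. The Flow Generating Subproblem

A pass loses little traffic in total, but the loss may be concentrated at a few nodes. We route the traffic of those nodes again.

Let $S_1$ be $V$ without one node of largest $\pi_v$. Then $\Omega(S_1)$ contains all pairs. Give up if $\sigma\pi(S_1)>mU$. Otherwise, for $i=1,2,\dots$, until $S_i$ is empty, do the following.

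1) Run a pass on $S_i$, starting from zero levels.

2) For every $v\in V$, estimate within $\delta/4$ its deficit in this pass, counting only pairs in $\Omega(S_i)$. Let $S_{i+1}$ consist of the nodes whose estimate exceeds $3\delta/4$.

3) Give up if a level exceeded $\bar k$, if $\pi(S_{i+1})>\pi(S_i)/2$, or if $i=J$ and $S_{i+1}\ne\emptyset$.

In the resulting partial policy, each pair uses the *last* pass that contains it. Let $g$ be the flow of this policy, and put $\omega=3\kappa J(\bar k+1)=\tilde O(1)$.

**Fact 7:** For any base lengths $l\ge1$, the subproblem can be carried out, together with the computation of an estimate $\hat g\ge0$, in $\tilde O(m\sqrt{mU})$ operations. With high probability:

1) Unless the procedure gives up, all deficits are at most $\tau$, $g\le\omega C$, and $|\hat g-g|\le\tau C$.

2) If $l\cdot C\le L$ and a flow $f^*\le C$ satisfies $R$, then the procedure does not give up, and $l\cdot g\le(1+\tau)\,l\cdot f^*$.

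**Proof:** *Deficits.* Draw a uniform step $j$ of the pass and a node $t$ from $\pi$. Four applications of Fact 3 give $q^j_{vt}$ and $q^j_{tv}$ for all $v$. Their sum, counted as zero when $(v,t)\notin\Omega(S_i)$, lies in $[0,2]$, and its mean is the deficit of $v$ in the pass. By Hoeffding's inequality, $O(\kappa/\delta^2)$ samples give accuracy $\delta/8$ for all $v$.

Thus nodes in $S_{i+1}$ have deficit above $\delta/2$ in pass $i$, and all other nodes have deficit at most $\delta$. If $v\in S_{i+1}$, no pair containing $v$ uses pass $i$. Each pass therefore contributes at most $\delta$ to any final deficit, and $J\delta\le\tau$.

*Flows.* An arc carries no delivered traffic in a step in which it is hot. By part 3) of Fact 5, each pass puts at most $3\kappa(\bar k+1)C_e$ on arc $e$. Hence $g\le\omega C$.

The pairs that use pass $i$ are those of $\Omega(S_i)$ with neither end in $\bigcup_{i'>i}S_{i'}$. They form two subrectangles of the rectangles of that pass. Apply Fact 4 to them with fresh samples, for every recorded pair $(\ell^j,H_j)$, using the value of $b$ in (6). Divide by $N$ and sum over steps and passes. As in (8), this gives an unbiased estimate of $g_e/C_e$ with variance at most $g_e/(64C_e)\le\omega$.

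The mean of $\lceil16\omega/\tau^2\rceil$ such estimates is within $\tau/2$ with probability at least $3/4$. Take the median of $\lceil\kappa\rceil$ such means, and replace negative values by zero. This proves 1). The operation count follows from (7).

*Termination.* Under the assumptions of 2),

$$\sigma\pi(S_1)\le\sigma\sum_s\pi_s(1-\pi_s)\le\gamma\le\sum_ef^*_e\le mU.$$

By Fact 6, no level exceeds $\bar k$.

Suppose that the first term attains the minimum in (6). Then $u^j_e\le4M/N\le1/4$ by Fact 2. No arc is hot, no traffic is lost, and $S_{i+1}$ is empty.

Suppose instead that the second term attains it. By (2), the sum $\sum_v\pi_v\Delta_v$ for this pass is at most $2/\sigma$ times the undelivered traffic. Fact 6 then gives

$$\pi(S_{i+1})\le\frac2\delta\cdot\frac2\sigma\cdot\frac{4\beta L}N\le\frac{M}{2\rho\sigma}=\frac{\pi(S_i)}2.$$

If pass $J$ is reached, it has $M\le1$, and the first case applies. So the procedure does not give up.

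*Cost.* The sets of pairs using the different passes partition all pairs. Summing part 2) of Fact 6,

$$l\cdot g\le\frac{1+\delta+5J\delta}{1-\delta}\,l\cdot f^*\le(1+\tau)\,l\cdot f^*.$$

Q.E.D.

### D. The Modified Objective

As in [1], we extend the objective beyond the capacities. Let $\phi(u)=u/(1-u)$, $u_0=1-\epsilon/2$ and $u_1=1-\epsilon/4$. Define $\psi=\phi$ on $[0,u_0]$, and continue it by

$$\psi'(u)=\phi'(u_0)\exp\big(\Lambda(u-u_0)\big)\qquad(u\ge u_0).$$

Put $\Psi(f)=\sum_e\psi(f_e/C_e)$. This function is convex. Since $(\ln\phi')'\le8/\epsilon\le\Lambda$ on $[0,u_1]$, we have

$$\psi'\ge1,\qquad \ln\psi'\text{ is }\Lambda\text{-Lipschitz},\qquad \psi\ge\phi\ \text{ on }[0,u_1]. \tag{11}$$

Integrating $\psi''\le\Lambda\psi'$ from 0, and integrating $\psi'$ over $[u_1-\epsilon/8,u_1]$, gives

$$\psi'\le1+\Lambda\psi,\qquad \psi(u_1)\ge\frac\epsilon8\cdot\frac4{\epsilon^2}\cdot8m=\frac{4m}\epsilon. \tag{12}$$

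## V. THE CROSS SAMPLING (CS) METHOD

The method takes flow deviation steps of fixed size, with the flows of Fact 7 in place of extremal flows.

**CS Algorithm:**

**Step 0—Initialization:** Let $\alpha=\tau/\omega$, $K=\lceil\alpha^{-1}\ln(1/\tau)\rceil$, $h=0$ and $\hat f^0=0$. The current policy always fails.

**Step 1—Lengths:** Let $l_e=(U/C_e)\,\psi'(\hat f^h_e/C_e)$. By (11), $l_e\ge1$.

**Step 2—Subproblem:** Solve the subproblem for $l$, obtaining a partial policy and an estimate $\hat g$. If the subproblem gives up, reject.

**Step 3—Update:** Form the policy that uses the new policy with probability $\alpha$ and the current one otherwise. Let $\hat f^{h+1}=(1-\alpha)\hat f^h+\alpha\hat g$, and increase $h$ by one. If $h<K$, go to Step 1.

**Step 4—Completion:** If $\hat f^K\le C$, return $\hat f=\hat f^K$ and the completion of the current policy. Otherwise reject.

The returned policy is time invariant. It is described by the recorded lengths, hot sets and sets $S_i$, which take $\tilde O(m^{3/2}U^{1/2})$ numbers. Full routing tables are not written out, since they have at least $n(n-1)$ entries.

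## VI. CONVERGENCE OF THE CS ALGORITHM

**Theorem:** Let the network be strongly connected, with $1\le C_e\le U$. Let $R$ satisfy (2), and let $0<\epsilon\le1/2$. The CS algorithm stops after

$$m^{3/2}U^{1/2}\cdot\operatorname{poly}\big(\rho,1/\epsilon,\log(mU)\big)$$

operations. With high probability:

1) If it returns a policy, that policy satisfies $R$, and its flow $f$ obeys $f\le(1+\epsilon)C$ and $|\hat f-f|\le\epsilon C$.

2) If $T^*((1+\epsilon)R)$ is finite, it returns a policy with $f<C$ and

$$T(f)\le(1+\epsilon)\,T^*\big((1+\epsilon)R\big).$$

**Proof:** Since $K=\tilde O(1)$, the operation count follows from Fact 7. Assume that the conclusions of that fact hold in every call. Let $f^h$ be the true flow of the policy after $h$ iterations. By induction,

$$f^h\le\omega C,\qquad |\hat f^h-f^h|\le\tau C,\qquad |f^{h+1}-f^h|\le\alpha\omega C=\tau C. \tag{13}$$

After $K$ iterations, all deficits are at most $\tau+2(1-\alpha)^K\le3\tau$. Since $12\rho\tau\le\epsilon^2/16$, Fact 1 gives

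$$f^K\le f\le(1+\epsilon^2/16)f^K. \tag{14}$$

Statement 1) follows from (13), (14) and the test in Step 4.

For 2), let $f^+$ be an optimal flow for $(1+\epsilon)R$. Put

$$f^*=f^+/(1+\epsilon),\qquad f^\circ=u_0f^+.$$

Then $f^*\le C$ satisfies $R$, and $(1+\epsilon/4)f^*\le f^\circ\le u_0C$. In particular, $\Psi(f^\circ)=Q(f^\circ)\le2m/\epsilon$.

We prove by induction that no subproblem gives up and that

$$\Psi(f^h)\le\Psi(f^\circ). \tag{15}$$

This holds for $f^0=0$. Suppose it holds for $h$. By (11)–(13),

$$l\cdot C\le2U\sum_e\psi'(f^h_e/C_e)\le2U\big(m+\Lambda\Psi(f^h)\big)\le L.$$

The subproblem therefore returns a flow $g$ with $l\cdot g\le(1+\tau)\,l\cdot f^*$.

Let $p=\nabla\Psi(f^h)$. By (11) and (13), both $l/U$ and $\nabla\Psi(f^{h+1})$ are within a factor $\exp(\Lambda\tau)$ of $p$ in every coordinate. Also $\exp(4\Lambda\tau)(1+\tau)\le1+\epsilon/4$. With $\alpha'=\alpha\exp(-\Lambda\tau)$, convexity gives

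$$\begin{aligned}
\Psi(f^{h+1})-\Psi(f^h)&\le\alpha\,\nabla\Psi(f^{h+1})\cdot(g-f^h)\\
&\le\alpha'\,p\cdot\big(\exp(4\Lambda\tau)(1+\tau)f^*-f^h\big)\\
&\le\alpha'\,p\cdot(f^\circ-f^h)\\
&\le\alpha'\big(\Psi(f^\circ)-\Psi(f^h)\big).
\end{aligned}$$

Since $\alpha'\le1$, this proves (15) for $h+1$.

By (12) and (15), $f^K\le u_1C$. Step 4 therefore accepts, and $f<C$ by (14). By (11),

$$Q(f^K)\le\Psi(f^K)\le Q(f^\circ)\le(1-\epsilon/2)\,Q(f^+).$$

Finally, (14) and $C-f^K\ge\epsilon C/4$ give

$$Q(f)\le\frac{1+\epsilon^2/16}{1-\epsilon/4}\,Q(f^K)\le Q(f^+).$$

Divide by $\gamma$, recalling that $f^+$ carries total traffic $(1+\epsilon)\gamma$. Q.E.D.

The comparison with increased traffic can be removed away from saturation. Suppose that the optimal flow for $R$ is at most $(1-\eta)C$ and that $\epsilon\le\eta/2$. Scaling that flow shows that $T^*((1+\epsilon)R)\le T^*(R)/(1-\epsilon/\eta)$. The returned delay is then at most $(1+O(\epsilon/\eta))\,T^*(R)$.

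## VII. APPLICATION: MAXIMUM THROUGHPUT

Let $\lambda^*$ be the largest number such that $\lambda^*R$ is satisfied by a flow $f\le C$.

**Corollary:** Under the assumptions of the Theorem, $\tilde O(m^{3/2}U^{1/2})$ operations suffice to find, with high probability, a number $\lambda\ge\lambda^*/(1+\epsilon)$ and a policy carrying $\lambda R$ within the capacities.

**Proof:** Let $\gamma_0=\sigma(1-\sum_s\pi_s^2)$, so that $\gamma_0\le\gamma\le\rho\gamma_0$. A total traffic of 1 can always be carried, and a total above $mU$ cannot. Thus $1/(\rho\gamma_0)\le\lambda^*\le mU/\gamma_0$.

Run the algorithm on $\mu R$ for each $\mu=(1+\epsilon)^i/(2\rho\gamma_0)\le mU/\gamma_0$, $i=0,1,\dots$. This takes $\tilde O(1)$ runs. By part 2) of the Theorem, every $\mu<\lambda^*/(1+\epsilon)$ is accepted. The largest accepted $\mu$ is therefore at least $\lambda^*/(1+\epsilon)^2$. By part 1), its policy carries $\mu R/(1+\epsilon)$ within the capacities. Replace $\epsilon$ by $\epsilon/4$ throughout. Q.E.D.

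In particular, the uniform multicommodity flow problem with equal capacities can be approximated in $\tilde O(m^{3/2})$ operations.

## VIII. CS ALGORITHM VERSUS SHORTEST ROUTE ASSIGNMENT

The simplest heuristic divides each requirement equally among the routes with fewest arcs. Let $g$ be its flow when $r_{st}=1$ for all $s\ne t$. We show that, under a standard hypothesis, merely estimating $g$ already requires the exponent $3/2$. We ask for

$$|\hat g_e-g_e|\le\tfrac1{20}\big(g_e+n^2/m\big)\qquad\text{for all }e. \tag{16}$$

The average of $g_e$ over the arcs is at least $n(n-1)/m$, so the additive term is on the scale of an average load or below it.

Estimator (5) achieves (16) in $O(m^{3/2}\log m)$ operations. Its sums can be evaluated by the method of Brandes [19], in $O(m)$ operations per sampled node. Its variance is at most $n^2g_e/b^2$. It suffices to take $b=\lceil20\sqrt m\rceil$ and a median of $O(\log m)$ estimates.

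The *$k$-cycle hypothesis* [20], in the form we use, states that for every $\eta>0$ there is a $k$ such that no randomized algorithm detects a directed cycle of $k$ arcs in $O(m^{2-\eta})$ operations.

**Fact 8:** Under this hypothesis, for no $\eta>0$ can (16) be achieved with probability $2/3$ on all strongly connected networks in $O(m^{3/2-\eta})$ operations.

**Proof:** Fix $k$, and take a directed graph with $m_0$ arcs and no isolated nodes. Color its nodes at random with residues modulo $k$, and keep the arcs that increase the color by one [21]. A given $k$-cycle survives with probability at least $k^{-k}$.

Split each node $v$ of color 0 into $a_v$, which keeps the outgoing arcs, and $b_v$, which keeps the incoming arcs. A route from $a_v$ to $b_v$ exists exactly when $v$ lies on a surviving $k$-cycle, and it then has $k$ arcs.

Let $q=\lceil\sqrt{m_0}\rceil$. Divide the nodes of color 0 into $O(q)$ groups of at most $q$ nodes. For each group, extend the split graph as follows.

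1) For each $v$ in the group, add $q$ nodes with arcs into $a_v$, add $q$ nodes with arcs from $b_v$, and add a *bypass* of $k+1$ arcs from $a_v$ to $b_v$.

2) Add a *hub path* of $k+4$ arcs, with an arc from every other node to its first node, and an arc from its last node to every other node.

The network is strongly connected and has $O(m_0)$ arcs. For large $m_0$ it satisfies $n^2/m\le n\le7q^2$.

A shortest route that enters or leaves the hub path does so directly from its source or directly to its destination. Hence no shortest route uses both the hub path and a bypass arc.

Consider the first arc of the bypass of $v$. If $v$ lies on a surviving $k$-cycle, this arc carries only traffic that ends inside the bypass, at most $k(q+1)$ units. Otherwise it carries the $q^2$ units between the nodes added at $a_v$ and at $b_v$. By (16), its estimate is below $q^2/2$ in the first case and above $q^2/2$ in the second, for large $m_0$.

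Repeating each estimate $O(\log m_0)$ times, and the coloring a constant number of times, would detect a $k$-cycle in $O(m_0^{2-\eta}\log m_0)$ operations. This holds for every fixed $k$ and contradicts the hypothesis. Q.E.D.

Fact 8 concerns the evaluation of one shortest route assignment. It is not a lower bound for the routing problem itself.

## IX. CONCLUSION

For traffic within a constant factor of a gravity matrix and capacities within a constant factor of one another, near-optimal routes and their channel flows can be found in $\tilde O(m^{3/2})$ operations on every strongly connected network. This includes the uniform traffic and equal capacities of the example in [1], with the delay given by (1). On sparse networks, the quadratic cost of all-pairs shortest routes is therefore not inherent in the problem.

The result is asymptotic, and the hidden polynomial factors are large. Two questions remain open: whether the factor $U^{1/2}$ can be removed, and whether the exponent $3/2$ is necessary for the routing problem itself.
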